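\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cross}{\operatorname{cr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{The Size of Lyapunov Functions: Exponential Lower Bounds at a Fixed Koopman Spectrum and an Upper Bound by Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Koopman spectrum has been proposed as a basis for computing Lyapunov functions from data, but it is not known what governs the size of such a certificate. We study this size in terms of the settling time $T$, for smooth maps of a ball with uniform derivative bounds and a uniform local contraction.
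First, we construct diffeomorphisms in dimension three, all smoothly conjugate to one linear contraction and sharing its nonzero Koopman spectrum, for which \emph{every} Lyapunov function crosses some level $e^{cT}$ times along a straight line. Linear--radial kernel expansions with free centers, rational functions, piecewise polynomials on convex cells, and ReLU networks of bounded depth therefore all need exponential size. Under any finite smoothness prior, exponentially many snapshots are also needed.
Second, along any convergent sequence of maps with $T\to\infty$, rational Lyapunov functions of degree at most $e^{(h+o(1))T}$ exist, where $h$ is the topological entropy of the limit. For uniformly bi-Lipschitz planar maps this gives degree $e^{o(T)}$, so dimension three is minimal in that class. A variant of the lower bound holds for polynomial vector fields of fixed degree in $\R^5$.
\end{abstract}

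\noindent\textbf{Keywords:} Nonlinear systems, Lyapunov function, Koopman operator, Topological entropy

\section{Introduction}

A Lyapunov function is computed by searching a parametrized family, or \emph{template}: polynomials, rational functions, functions on a mesh, kernel expansions, or neural networks. The Koopman operator suggests a way to do this by linear algebra. It acts boundedly on Sobolev-type reproducing kernel Hilbert spaces (RKHS) \cite{kohne}, and Tang and Ye \cite{TY1} introduced a linear--radial kernel in order to tie its spectrum to stability. In \cite{TY2} they solve an operator Lyapunov equation and estimate the solution by a \emph{kernel quadratic form} centered at the data. The constants in their error bound involve all powers of the operator and are not evaluated. This leaves the practical question open. How many centers and snapshots does a valid certificate need, and is that number controlled by the spectrum or by the speed of convergence?

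For polynomial templates much is known. Peet and Papachristodoulou \cite{PP} bound the degree of a sum-of-squares Lyapunov function in terms of the Lipschitz constant, the decay rate and the overshoot. No bound in terms of the dimension and the degree of the system alone is possible, for polynomial \cite{AP} or rational \cite{AE} certificates, or for several templates used with switched systems \cite{AJ}. The closest work to ours is by Zhao, Zhao and Gan \cite{ZZG}. They show that polynomial certificates of polynomial vector fields can need a degree exponential in the ratio of the Lipschitz constant to the decay rate.

A lower bound for polynomials may, however, reflect only a poor choice of template. Rational functions resolve a layer of width $\delta$ with degree $O(\log^2(1/\delta))$ \cite{newman}, and free centers, adaptive meshes and networks can also concentrate their effort. Moreover, the Lyapunov \emph{inequality} has many solutions, so it does not help to show that one of them is complicated. To our knowledge, neither an exponential obstruction that applies to all solutions nor a dynamical criterion that excludes one has been given.

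This paper provides both. The results concern discrete-time systems with uniform derivative bounds and a uniform local contraction (Definition \ref{def:class}), and $T$ denotes the settling time.
\begin{itemize}
\item In dimension three there are systems with a fixed nonzero Koopman spectrum for which every Lyapunov function, continuous or not, crosses one level $e^{cT}$ times on a line. This forces exponential size in each template of Lemma \ref{lem:templates}. (See Section \ref{sec:lower}.)
\item In the worst case, and in dimension at least three, the number of kernel centers needed is $e^{\Theta(T)}$. Under a $C^r$ prior with $r$ finite, fewer than $e^{c_rT}$ snapshots cannot certify our examples by any method. (See Section \ref{sec:data}.)
\item Along a convergent sequence of systems, the exponential growth rate of the rational degree is at most the \emph{topological entropy} of the limit. This bound is sharp up to an absolute factor. For uniformly bi-Lipschitz planar maps the rate is zero. (See Section \ref{sec:entropy}.)
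\end{itemize}
Section \ref{sec:poly} gives a version of the lower bound for polynomial vector fields in $\R^5$, which covers rational certificates as well as polynomial ones.

Several ingredients are borrowed. Our examples run a Smale horseshoe forward and then backward, a cancellation in the spirit of Wilson's plug \cite{wilson}. Counting crossings is how Telgarsky \cite{telgarsky} separates deep networks from shallow ones. The upper bound combines Yomdin's parametrizations \cite{yomdin,gromov}, Newman's approximation of $|t|$ \cite{newman} (used for Boolean combinations in \cite{BRS}), and Shepard's weighted averages \cite{shepard}.

\section{Preliminaries}

Let $\X$ be the closed unit ball of $\R^d$, and consider $x_{t+1}=f(x_t)$. Positive constants $c,C$ may change from line to line. They never depend on the settling time or on the index $N$ of our examples.

\subsection{Systems and Settling Time}

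\begin{definition}\label{def:class}
A set of $C^\infty$ maps $f:\R^d\to\R^d$ is a \emph{bounded class} if there are $q,r_0\in(0,1)$ and $L_1,L_2,\dots$ such that every member satisfies
\[
\sup\|\mathrm D^kf\|\le L_k\ \ (k\ge1),\qquad f(\X)\subset q\X,\qquad |f(x)|\le q|x|\ \text{ on } r_0\X .
\]
The \emph{settling time} $T(f)$ is the least $t\ge1$ with $f^t(\X)\subset r_0\X$. We put $L=\max\{2,L_1\}$.
\end{definition}

By compactness, $T(f)<\infty$ exactly when the origin attracts all of $\X$. A \emph{Lyapunov function} is any $V:\X\to\R$ with
\begin{equation}\label{eq:lyap}
V(f(x))<V(x)\qquad(x\in\X\setminus\{0\}).
\end{equation}
Our lower bounds for maps use only \eqref{eq:lyap}. The functions in our upper bounds are also comparable to $|x|^2$ and decay geometrically.

\subsection{Kernel Quadratic Forms and Crossing Numbers}

Following \cite{TY1,TY2}, let $\kappa(x,x')=(x\cdot x')\kappa^=(x,x')$, where $\kappa^=(x,x')=\rho(|x-x'|)$ is a fixed $C^2$ Wendland kernel \cite{wendland}. Thus $\rho$ is a polynomial on $[0,1]$ and vanishes beyond $1$, and the RKHS of $\kappa^=$ is a Sobolev space. Let $H_\kappa$ be the RKHS of $\kappa$ on $\X$. Composition with a smooth embedding $\X\to\X$ that fixes $0$ is bounded on $H_\kappa$ \cite[Theorem 6]{TY1}. We write $A_f:g\mapsto g\circ f$ for the Koopman operator. A \emph{kernel quadratic form with $n$ centers} is a function
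\begin{equation}\label{eq:kqf}
V(x)=\sum_{i,j=1}^n\pi_{ij}\,\kappa(x_i,x)\,\kappa(x_j,x),
\end{equation}
with arbitrary centers $x_i$ and coefficients $\pi_{ij}$. The estimate that \cite{TY2} builds from $n$ snapshots has this form.

The \emph{degree} of a rational function is the larger of the degrees of its numerator and denominator. Denominators are always required not to vanish on the domain.

\begin{definition}
The \emph{crossing number} $\cross(V)$ is the supremum of all $M$ for which there are a level $\lambda$ and $M$ disjoint closed collinear segments in $\X$, each containing a point where $V>\lambda$ and a point where $V<\lambda$.
\end{definition}

\begin{lemma}\label{lem:templates}
The crossing number of $V$ is at most
\begin{enumerate}
\item[(i)] $D$, if $V$ is rational of degree $D$;
\item[(ii)] $n(D+1)$, if $V$ is a polynomial of degree at most $D$ on each cell of a partition of $\X$ into $n$ convex sets;
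\item[(iii)] $(D+1)(w+1)^J$, if $V$ is a polynomial of degree $D$ in the last layer of a ReLU network with $J$ hidden layers of width $w$;
\item[(iv)] $Cn^9$, if $V$ is a kernel quadratic form with $n$ centers.
\end{enumerate}
\end{lemma}

\begin{proof}
Restrict $V$ to a line with parameter $t$. In (i), each segment contains a root of a fixed nonzero polynomial of degree at most $D$. In (ii), the line splits into at most $n$ intervals. At most $n-1$ segments meet more than one interval, and at most $D$ lie inside any one. Part (iii) follows in the same way, since each layer cuts every interval into at most $w+1$ pieces.

For (iv) we count zeros by Wronskians, as in \cite{VP}. Cut the line where it is nearest to a center and where it is at distance $1$ from a center. There are at most $3n$ cuts. On each open piece, $V-\lambda$ is a linear combination of $\nu\le Cn^2$ linearly independent analytic functions $t^a\sqrt{Q(t)}$, where $a\le C$ and each $Q$ is a positive polynomial of degree at most $4$. The $l$-th derivative of such a function is $Q^{1/2-l}$ times a polynomial of degree at most $a+3l$. Hence the Wronskian of the first $k$ functions is a nonvanishing factor times a nonzero polynomial of degree at most $Ck^2$. These $\nu$ Wronskians have at most $C\nu^3$ zeros in total. On an interval where none vanishes, the functions form a Chebyshev system, so a nontrivial combination has fewer than $\nu$ zeros there. Thus on each piece $V-\lambda$ either vanishes identically or has at most $C\nu^4\le Cn^8$ zeros.
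\end{proof}

\section{A Lower Bound for Every Lyapunov Function}\label{sec:lower}

\subsection{Forced Crossings}

An orbit from one set to another compares the values of $V$ on them. If there are orbits in both directions between many pairs of sets, a common level must be crossed. The following Helly-type lemma makes this precise.

\begin{lemma}\label{lem:helly}
Let $V$ be a real function on sets $I_1,\dots,I_M,J_1,\dots,J_M$. Suppose that for every $\alpha,\gamma$ there are $x,x'\in I_\alpha$ and $y,y'\in J_\gamma$ with $V(x)>V(y)$ and $V(y')>V(x')$. Then, for some $\lambda$, the function $V-\lambda$ takes both strict signs on every $I_\alpha$, or takes both on every $J_\gamma$.
\end{lemma}

\begin{proof}
We may replace the sets by finite subsets containing the given points. Put $a=\min_\alpha\max_{I_\alpha}V$ and $b=\max_\alpha\min_{I_\alpha}V$. If $b<a$, any $\lambda\in(b,a)$ works for the $I_\alpha$. Otherwise, apply the hypothesis to the indices attaining $a$ and $b$. This gives $\min_{J_\gamma}V<a\le b<\max_{J_\gamma}V$ for every $\gamma$, and $\lambda=a$ works for the $J_\gamma$.
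\end{proof}

\subsection{Construction of the Systems}\label{sec:construction}

\emph{The horseshoe.} Let $W=[-2,2]^2$ and $\beta_i(t)=(t+2i+1)/5$ for $i\in\{0,1\}$. By the disc theorem \cite[Chapter 8]{hirsch}, there is a diffeomorphism $g$ of $\R^2$, isotopic to the identity through diffeomorphisms supported in the interior of $W$, such that
\[
g(\beta_i(u),s)=(u,\beta_i(s))\qquad(u,s\in[-0.1,1.1]).
\]
For a binary word $w=w_1\cdots w_N$, put $\beta_w=\beta_{w_1}\circ\dots\circ\beta_{w_N}$, and let $\bar w$ be the reversed word. Then
\begin{equation}\label{eq:horseshoe}
g^N(\beta_w(u),s)=(u,\beta_{\bar w}(s))\qquad(u,s\in[0,1]).
\end{equation}
For distinct words of length $k$, the intervals $\beta_w([0,1])$ are at least $5^{-k}$ apart.

\emph{Coordinates.} Let $E^t$ be the linear flow on $\R^3$ that rotates by the angle $\pi t/10$ about the third axis and multiplies by $e^{-t/40}$. Put $F=E^1$ and
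\[
\Gamma(\theta,u,s)=e^{s-25}E^\theta(1,0,u).
\]
This maps $[0,20)\times\R^2$ bijectively onto the complement of the axis, and
\begin{equation}\label{eq:wrap}
\Gamma(20,u,s)=\Gamma(0,u,s-\tfrac12).
\end{equation}
The norm $|\Gamma|$ increases with $s$, and it is below $1/2$ on $[0,20]\times[-20,20]^2$. For fixed $\theta$, the curves $u=\text{const}$ and $s=\text{const}$ are straight. We call $\Gamma([0,20)\times W)$ the \emph{tube}.

\emph{The fiber maps.} Choose a smooth family $k_\theta$, $0\le\theta\le20$, of diffeomorphisms of $\R^2$ supported in $[-20,20]^2$, as follows.
\begin{itemize}
\item For $\theta\le18$, $k_\theta$ is supported in $W$. It equals $g$ on $[2.75,7.25]$, $g^{-1}$ on $[12.75,17.25]$, and $\id$ on $[0,2.25]\cup[7.75,12.25]\cup[17.75,18]$.
\item For $\theta\ge18$, $k_\theta$ preserves $u$ and does not increase $s$. It equals $\id$ for $\theta\notin[18.1,18.9]$, and $k_\theta(W)\subset\{s<-2\}$ for $\theta\in[18.25,18.75]$.
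\end{itemize}
Then $\mathcal K:\Gamma(\theta,y)\mapsto\Gamma(\theta,k_\theta(y))$ extends by the identity to a compactly supported diffeomorphism of $\R^3$.

\emph{The slow zones.} Let $\chi(\Gamma(\theta,y))=\chi_1(\theta)\chi_2(y)$, with smooth cutoffs $\chi_1,\chi_2$ taking values in $[0,1]$. The function $\chi_2$ equals $1$ on $W$ and is supported in $[-3,3]^2$. The function $\chi_1$ has period $10$; on $[0,10]$ it is supported in $(4,6)$ and equals $1$ on $[4.5,5.5]$. For $\varepsilon\in[0,1]$, multiply the generator of $E^t$ by $1-(1-\varepsilon)\chi$, and let $\varphi_\varepsilon$ be the time-one map of the resulting field. Inside the tube, half a lap takes the time
\[
P(\varepsilon)=\int_0^{10}\frac{d\theta}{1-(1-\varepsilon)\chi_1(\theta)}\in[1/\varepsilon,10/\varepsilon],\qquad P(1)=10 .
\]
For each even $N\ge6$, choose $\varepsilon$ with $P:=P(\varepsilon)=N+5$, and define
\[
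f_N=\varphi_\varepsilon\circ\mathcal K .
\]

\subsection{Exponential Complexity at a Fixed Spectrum}

\begin{theorem}\label{th:lower}
The diffeomorphisms $f_N$ of $\R^3$ form a bounded class and are uniformly bi-Lipschitz. Moreover:
\begin{enumerate}
\item[(a)] $N\le T(f_N)\le CN$.
\item[(b)] Each $f_N$ is $C^\infty$-conjugate to $F$, and $A_{f_N}$ and $A_F$ have the same nonzero spectrum on $H_\kappa$.
\item[(c)] Every Lyapunov function $V$ of $f_N$ satisfies $\cross(V)\ge2^{N/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The diffeomorphisms $\varphi_\varepsilon\circ\mathcal K$ depend smoothly on $\varepsilon\in[0,1]$. They equal $F$ for $|x|\ge0.6$ and on a fixed ball $r_0\X$ disjoint from the tube, and they map $0.6\X$ into itself. This proves the first assertion, with $q=e^{-1/40}$. Write $f=f_N$.

(a) Consider a lap that starts in the tube with $\theta=\theta_0\in[0,1)$. The fiber coordinate stays in $W$ at least until $\theta\ge18$. Each slow zone delays the orbit by the integer $P-10$. So, outside the zones $(4,6)$ and $(14,16)$, the angles visited in this lap lie in $\theta_0+\mathbb Z$. There are two cases.

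If $\theta_0\in[1/4,3/4]$, the orbit visits the angle $\theta_0+18$ and is sent into $\{s<-2\}$.

Otherwise the orbit avoids the four intervals on which $k_\theta$ passes between $\id$ and $g^{\pm1}$. It receives $g$ exactly $5+(P-10)=N$ times, and then $g^{-1}$ exactly $N$ times. These cancel. By \eqref{eq:wrap}, the lap lowers $s$ by at least $1/2$.

An orbit can leave the tube only into $\{s<-2\}$. Outside the tube $s$ does not increase, so the orbit never returns. It therefore spends at most ten laps, or $20P$ steps, in the tube. Outside the tube, $\mathcal K$ does not increase the norm, and hence $|f(x)|\le e^{-\varepsilon/40}|x|$. Since $1/\varepsilon\le P$, the stretches before and after the tube each last at most $CN$ steps before $r_0\X$ is reached. Thus $T(f)\le CN$. An orbit starting in the tube at $\theta=0$ remains there for at least $P$ steps, so $T(f)\ge N$.

(b) All orbits tend to $0$, and $f=F$ near $0$. So $\psi=\lim_tF^{-t}\circ f^t$ is a diffeomorphism, with inverse $\lim_tf^{-t}\circ F^t$, and $\psi\circ f=F\circ\psi$. Fix $t$ so large that $F^t\circ\psi$ and $\psi^{-1}\circ F^t$ map $\X$ into itself. Let $R$ and $S$ be the operators of composition with these two maps. Then
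\[
A_fR=RA_F,\qquad SA_f=A_FS,\qquad RS=A_f^{2t},\qquad SR=A_F^{2t}.
\]
If $z\ne0$ and $z-A_F$ is invertible, then $\sum_{j<2t}z^{-j-1}A_f^j+z^{-2t}R(z-A_F)^{-1}S$ is the inverse of $z-A_f$. The converse is symmetric.

(c) For words $\alpha,\gamma$ of length $N/2$, put
\[
I_\alpha=\Gamma\big(0,\beta_\alpha([0,1]),0\big),\qquad J_\gamma=\Gamma\big(10,0,\beta_\gamma([0,1])\big).
\]
Each family consists of $2^{N/2}$ disjoint collinear segments. With $w=\alpha\bar\gamma$, so that $\bar w=\gamma\bar\alpha$, define
\[
p_w=\Gamma(10,0,\beta_{\bar w}(\tfrac12)),\qquad p'_w=\Gamma(0,\beta_w(0),0),\qquad p''_w=\Gamma(10,0,\beta_{\bar w}(0)).
\]
Then $p_w,p''_w\in J_\gamma$ and $p'_w\in I_\alpha$. An orbit with integer angles receives $g^N$ in the first half lap and $g^{-N}$ in the second, and nothing else. By \eqref{eq:horseshoe} and \eqref{eq:wrap},
\begin{equation}\label{eq:echo}
f^P(p_w)=p'_w,\qquad f^P(p'_w)=p''_w .
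\end{equation}
Hence $V(p_w)>V(p'_w)>V(p''_w)$ for every pair $\alpha,\gamma$, and Lemma \ref{lem:helly} applies.
\end{proof}

\begin{corollary}\label{cor:templates}
A Lyapunov function of $f_N$ needs degree at least $2^{N/2}$ if it is rational, and at least $c\,2^{N/18}$ centers if it is a kernel quadratic form. In cases (ii) and (iii) of Lemma \ref{lem:templates}, it needs $n(D+1)\ge2^{N/2}$ and $(D+1)(w+1)^J\ge2^{N/2}$, respectively.
\end{corollary}

In particular, the estimate of \cite{TY2} cannot be a Lyapunov function of $f_N$ with fewer than $c\,2^{N/18}$ snapshots, whatever decay rate function and regularization are chosen. The lower bounds extend to every $d>3$ through the maps $(x,x')\mapsto(f_N(x),x'/2)$.

\section{Data-based Certification and Its Cost}\label{sec:data}

\subsection{An Exponential Number of Centers Suffices}

Both of our upper bounds start from the classical supremum construction of a Lyapunov function \cite{yoshizawa}. Write $d_T(x,y)=\max_{0\le t\le T}|f^t(x)-f^t(y)|$.

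\begin{lemma}\label{lem:sup}
Let $f$ belong to a bounded class, and let $T\ge\max\{T(f),2,(1-q)^{-1}\}$ be an integer. There is a function $m:\X\to[1,4/r_0]$ with $|m(x)-m(y)|\le8r_0^{-2}d_T(x,y)$ and the following property. If $G:\X\to\R^d$ satisfies
\begin{equation}\label{eq:G}
|G(x)-m(x)x|\le|x|/(4T),
\end{equation}
then $V=|G|^2$ is comparable to $|x|^2$ and $V\circ f\le(1-\frac1{2T})V$.
\end{lemma}

\begin{proof}
Let $v(x)=\sup_{t\ge0}(1-1/T)^{-t}|f^t(x)|$, so that $v\circ f\le(1-1/T)v$. Since $q\le1-1/T$, the supremum is attained at some $t\le T$, and $v(x)=|x|$ on $r_0\X$. Hence $v(x)=m(x)|x|$ with
\[
m(x)=\max\Big\{1,\ \max_{0\le t\le T}\frac{(1-1/T)^{-t}|f^t(x)|}{\max\{|x|,r_0\}}\Big\}.
\]
The bounds on $m$ follow from $(1-1/T)^{-T}\le4$. Condition \eqref{eq:G} gives $\big||G|-v\big|\le v/(4T)$. It remains to note that $(1-\frac1T)(1+\frac1{4T})\le(1-\frac1{2T})(1-\frac1{4T})$.
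\end{proof}

\begin{proposition}\label{prop:kernel}
Every $f$ in a bounded class with $T(f)<\infty$ has a Lyapunov function of the form \eqref{eq:kqf}, with $[\pi_{ij}]$ positive semidefinite and $n\le e^{CT(f)}$.
\end{proposition}

\begin{proof}
Take the least $T$ allowed in Lemma \ref{lem:sup}. The function $m$ is $CL^T$-Lipschitz. Extend it to $\R^d$ with compact support and mollify. This gives $\tilde m$ with $|\tilde m-m|\le1/(8T)$ on $\X$ and with norm at most $e^{CT}$ in the RKHS of $\kappa^=$. The components $\phi_l(x)=(x\cdot e_l)\tilde m(x)$ then have norm at most $e^{CT}$ in $H_\kappa$.

As centers take a $\delta$-net of $\X$ together with $\delta e_1,\dots,\delta e_d$. We may identify $\kappa(x,\cdot)$ with $x\otimes\kappa^=(x,\cdot)$, and $x\mapsto\kappa^=(x,\cdot)$ is Lipschitz because $\kappa^=$ is $C^2$. It follows that $\kappa(x,\cdot)$ is within $C\sqrt\delta\,|x|$ of the span of the kernel functions at the centers. Indeed, for $|x|\ge\sqrt\delta$ use the nearest center, and for $|x|<\sqrt\delta$ use $\sum_l\delta^{-1}(x\cdot e_l)\kappa(\delta e_l,\cdot)$.

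Let $G_l$ be the orthogonal projection of $\phi_l$ onto this span. Then $|G_l(x)-\phi_l(x)|\le e^{CT}\sqrt\delta\,|x|$. So \eqref{eq:G} holds for $\delta=e^{-C'T}$ with $C'$ large, and $n\le C\delta^{-d}$.
\end{proof}

Together with Corollary \ref{cor:templates}, this identifies the worst-case number of centers in dimension $d\ge3$ as $e^{\Theta(T)}$.

\subsection{An Exponential Number of Snapshots Is Necessary}

The next bound applies even to methods that do not use a Lyapunov function.

\begin{theorem}\label{th:data}
Fix an integer $r\ge1$, and let $N$ be large. For every set $\mathcal S$ of fewer than $2^{\lfloor N/(2r)\rfloor}$ states there is a diffeomorphism $\tilde f$ such that
\begin{enumerate}
\item[(a)] $\tilde f=f_N$ near $\mathcal S\cup\{0\}$ and outside $\X$;
\item[(b)] $\|\tilde f-f_N\|_{C^r}\le C_r5^{-N/2}$;
\item[(c)] $\tilde f$ has a periodic orbit in $\X\setminus\{0\}$.
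\end{enumerate}
\end{theorem}

\begin{proof}
Put $k=\lfloor N/(2r)\rfloor$. Choose $2^k$ words $w$ whose reversals have distinct prefixes of length $k$. The closed balls of radius $\delta=c5^{-k}$ about the points $p''_w$ are disjoint, so one of them misses $\mathcal S$. Fix that $w$. Let $\zeta$ be a smooth function supported in the unit ball with $\zeta(0)=1$, and set
\[
\Xi(x)=x+\zeta\big((x-p''_w)/\delta\big)(p_w-p''_w),\qquad\tilde f=f_N\circ\Xi .
\]
Since $|p_w-p''_w|\le C5^{-N}$, we have $\|\Xi-\id\|_{C^r}\le C_r5^{kr-N}\le C_r5^{-N/2}$. This gives (a) and (b). The points $f_N^t(p_w)$, $0<t<2P$, have angles that differ from $10$ by at least $1$, so they lie outside the ball. By \eqref{eq:echo}, $\tilde f^{2P}(p''_w)=p''_w$.
\end{proof}

The set $\mathcal S$ may be chosen with full knowledge of $f_N$. Hence adaptive sampling and measured derivatives do not help.

\section{An Upper Bound by Topological Entropy}\label{sec:entropy}

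The exponent in Proposition \ref{prop:kernel} comes from the Lipschitz constant. We now show that, for rational functions, it can be replaced by the topological entropy. Let $D(f)$ be the least degree of a rational Lyapunov function of $f$.

\subsection{Parametrization of Orbit Segments}

We use the Yomdin--Gromov algebraic lemma \cite{gromov,burguet} in the following form. For every polynomial map $\pi:\R^d\to\R^d$ of degree at most $r$, the set $\{u\in[0,1]^d:|\pi(u)|\le1\}$ is covered by the images of at most $C(r,d)$ maps $\psi:[0,1]^d\to[0,1]^d$ of class $C^r$, such that $\psi$ and $\pi\circ\psi$ have all derivatives of orders $1,\dots,r$ bounded by $1$. The next lemma is Yomdin's \cite{yomdin}; we recall the proof in the form we need.

\begin{lemma}\label{lem:yomdin}
Let $g_1,\dots,g_n:\R^d\to\R^d$ have derivatives of orders $1,\dots,r$ bounded by $\Lambda\ge1$. Put $g^{(0)}=\id$ and $g^{(i)}=g_i\circ\dots\circ g_1$. The set $\{\xi:|g^{(i)}(\xi)|\le1,\ 0\le i\le n\}$ is covered by the images of at most $K(K\Lambda^{d/r})^n$ maps $\sigma:[0,1]^d\to\R^d$ such that every $g^{(i)}\circ\sigma$, $0\le i\le n$, has derivatives of orders $1,\dots,r$ bounded by $1$. Here $K=K(r,d)$.
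\end{lemma}

\begin{proof}
For $n=0$ use $2^d$ unit cubes. Given a map $\sigma$ for $n-1$, put $b=g^{(n)}\circ\sigma$. The chain rule gives $\|\mathrm D^rb\|\le C\Lambda$, with $C=C(r,d)$. Cut the cube into at most $C\Lambda^{d/r}$ subcubes and rescale each to $[0,1]^d$, so that $b$ differs from its Taylor polynomial $\pi$ of degree $r-1$ by at most $1$ in $C^r$. Then $\{|b|\le1\}\subset\{|\pi|\le2\}$. Apply the algebraic lemma to $\pi/2$. For each resulting $\psi$, the map $b\circ\psi=\pi\circ\psi+(b-\pi)\circ\psi$ has derivatives bounded by $C$, and so do the earlier maps composed with $\psi$. One more subdivision into $C$ cubes restores the bound $1$.
\end{proof}

\subsection{Rational Cutoff Functions}

The next lemma shows that an exponentially thin neighborhood of a polynomial patch costs only polynomial degree.

\begin{lemma}\label{lem:cutoff}
For given $r,d$ there is $K'$ with the following property. Let $\pi:\R^d\to\R^d$ be a polynomial map of degree less than $r$ with coefficients in $[-2,2]$, let $S=\pi([0,1]^d)$, and let $0<\delta<1/2$. There is a rational function $b>0$ on $\X$, of degree at most $(2+\log(1/\delta))^{K'}$, such that $b\ge1$ where $\dist(x,S)\le\delta$ and $b\le1/2$ where $\dist(x,S)\ge2\delta$.
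\end{lemma}

\begin{proof}
Regard $(x,\pi,\delta)$ as a point of the compact semialgebraic set $Z$ given by $x\in\X$, coefficients in $[-2,2]$, and $\delta\in[0,1]$. The subset where $\dist(x,S)\le\delta$ is closed and semialgebraic. By the finiteness theorem \cite[Theorem 2.7.2]{BCR}, it has the form $\bigcup_i\bigcap_j\{Q_{ij}\ge0\}$ for finitely many polynomials $Q_{ij}$. It is therefore the zero set in $Z$ of
\[
\phi=\min_i\max_j\max\{0,-Q_{ij}\}.
\]
The \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} gives $(\dist(x,S)-\delta)_+^a\le C\phi$ on $Z$, with $a$ and $C\ge1$ depending only on $r,d$. Hence $\phi\ge\tau:=\delta^a/C$ wherever $\dist(x,S)\ge2\delta$.

The function $\phi$ is obtained from polynomials by a fixed number of linear operations and absolute values. By Newman's theorem \cite{newman}, for $k\ge5$ a rational function of degree at most $k$ approximates $|t|$ within $3e^{-\sqrt k}$ on $[-1,1]$. Rescale it to a fixed interval containing all intermediate values in its interior, and substitute it for each absolute value. With $k=O(1+\log^2(1/\tau))$ we obtain a rational $\tilde\phi$, of degree bounded by a fixed power of $k$, such that $|\tilde\phi-\phi|\le\tau/10$ on $Z$. Now fix $\pi$ and $\delta$, and take $b=2/(1+100\,\tilde\phi^2/\tau^2)$.
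\end{proof}

\subsection{The Entropy Bound and the Planar Case}

\begin{theorem}\label{th:entropy}
Let $f_j$ belong to a bounded class, with finite settling times $T(f_j)\to\infty$, and suppose that $f_j\to f_\infty$ uniformly on $\X$. Then
\[
\limsup_{j\to\infty}\frac{\log D(f_j)}{T(f_j)}\le h:=h_{\rm top}(f_\infty|_\X).
\]
The bound is achieved by functions $V=|x|^2\tilde m(x)^2$, with $\tilde m$ rational, that satisfy the conclusions of Lemma \ref{lem:sup}.
\end{theorem}

\begin{proof}
Fix integers $r\ge2$, $p\ge1$ and a number $\eta>0$. Choose $a\in(0,1]$ such that $a^{k-1}\|\mathrm D^k(f^p)\|\le L^p$ for $1\le k\le r$ and all $f$ in the class. Write $f=f_j$ and $T=T(f_j)$, with $j$ large. Constants $C$ may depend on $r,p,\eta$ and the sequence.

\emph{Step 1: a cover at a fixed scale.} By the definition of entropy, for some $n_0$ the ball $\X$ is covered by at most $e^{n_0(h+\eta)}$ sets whose images under $f_\infty^t$, $0\le t<n_0$, have diameter at most $a/2$. For large $j$ their images under $f^t$ have diameter at most $a$. Intersecting preimages of these sets under the iterates of $f^{n_0}$ gives a cover of $\X$ by at most $Ce^{T(h+\eta)}$ sets of $d_T$-diameter at most $a$.

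\emph{Step 2: smooth patches.} In each such set choose a point $x_0$, with orbit $(x_t)$. Apply Lemma \ref{lem:yomdin} with $n=\lfloor T/p\rfloor$ and $\Lambda=L^p$ to
\[
g_i(\xi)=a^{-1}\big[f^p(x_{(i-1)p}+a\xi)-x_{ip}\big].
\]
The set is then covered by the images of maps $\tilde\sigma=x_0+a\sigma$ whose derivatives of orders $1,\dots,r$ are bounded by $1$. Each $f^{ip}\circ\tilde\sigma$, $i\le n$, is $1$-Lipschitz. Hence $f^t\circ\tilde\sigma$ is $L^p$-Lipschitz for all $t\le T$.

\emph{Step 3: polynomial patches.} Cut each parameter cube into cubes of side $\ell=1/\lceil L^{2T/r}\rceil$, and discard those whose image misses $\X$. The number $M$ of remaining patches satisfies
\begin{equation}\label{eq:count}
\frac{\log M}{T}\le h+\eta+\frac{\log K(r,d)}p+\frac{3d\log L}r+o(1).
\end{equation}
Choose a point $y_i\in\X$ in the $i$-th patch. Rescale its parameter cube to $[0,1]^d$, and let $\pi_i$ be the Taylor polynomial of degree $r-1$ at the corner $0$. Its coefficients lie in $[-2,2]$, and its error is at most $\delta:=CL^{-2T}$. Put $S_i=\pi_i([0,1]^d)$.

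Every point of $\X$ is within $\delta$ of some $S_i$. If $x\in\X$ is within $2\delta$ of $S_i$, then it is within $3\delta$ of the patch itself, so
\[
d_T(x,y_i)\le3L^T\delta+\sqrt d\,L^p\ell .
\]
The right side is exponentially small in $T$. For large $j$, the function $m$ of Lemma \ref{lem:sup} therefore satisfies $|m(x)-m(y_i)|\le1/(8T)$ at all such $x$.

\emph{Step 4: averaging.} Let $b_i$ be the cutoff of Lemma \ref{lem:cutoff} for $S_i$ and $\delta$. With $k=\lceil\log_2(32TM/r_0)\rceil$, define
\[
\tilde m=\frac{\sum_im(y_i)\,b_i^k}{\sum_ib_i^k}.
\]
The sum $\sum_ib_i^k$ is at least $1$ on $\X$. At any $x$, the indices with $\dist(x,S_i)\ge2\delta$ have total weight at most $M2^{-k}\le r_0/(32T)$. Since $1\le m\le4/r_0$, we obtain $|\tilde m-m|\le1/(4T)$. So $G(x)=\tilde m(x)x$ satisfies \eqref{eq:G}.

Both $k$ and $\log(1/\delta)$ are $O(T)$. Hence $V=|G|^2$ has degree at most $M\cdot T^{O(1)}$. In \eqref{eq:count}, let first $p\to\infty$, then $r\to\infty$ and $\eta\to0$.
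\end{proof}

Theorem \ref{th:entropy} is sharp up to an absolute factor, for arbitrarily large $h$. In Section \ref{sec:construction}, replace $k_\theta$ by its $j$-th power for $\theta\le18$. The settling time remains at most $CN$, with $C$ independent of $j$, while the crossing number becomes at least $2^{jN/2}$. The limit map as $N\to\infty$ is $C^j$-Lipschitz (here $C^j$ is a power), so its entropy is $O(j)$. Both sides of the inequality in the theorem are therefore of order $j$.

\begin{corollary}\label{cor:plane}
Let $d=2$. Consider a bounded class whose members also satisfy $|f(x)-f(y)|\ge c|x-y|$ on $\X$, with a common $c>0$. Among its members with finite settling time, $\log D(f)=o(T(f))$ uniformly as $T(f)\to\infty$.
\end{corollary}

\begin{proof}
Otherwise there is a sequence with $T(f_j)\to\infty$ and $\log D(f_j)\ge c'T(f_j)$. A subsequence converges in $C^\infty(\X)$ to an embedding $f_\infty$ of $\X$ into its interior. By Theorem \ref{th:entropy}, $f_\infty$ has positive entropy, and hence an ergodic measure $\mu$ of positive entropy. Extend $f_\infty$ to a diffeomorphism of the sphere by the disc theorem.

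For a $C^2$ surface diffeomorphism, an ergodic measure of positive entropy has nonzero Lyapunov exponents, and its support lies in the closure of the hyperbolic periodic points \cite{katok}. The support of $\mu$ lies in the interior of $\X$ and is not $\{0\}$. So $f_\infty$ has a hyperbolic periodic point in that interior other than $0$. By the implicit function theorem it persists for $f_j$ when $j$ is large. This contradicts $T(f_j)<\infty$.
\end{proof}

Since $\cross(V)\le\deg V$ for rational $V$, no planar family has the properties listed in Theorem \ref{th:lower}.

\section{A Polynomial Example}\label{sec:poly}

The maps $f_N$ were built with cutoff functions. The obstruction also occurs for polynomial differential equations. In this section $\X$ is the unit ball of $\R^5$, and a \emph{sector} is a convex circular sector of radius $1$, with vertex $0$, in a two-dimensional subspace.

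\begin{theorem}\label{th:poly}
There are polynomial vector fields $Z_N$ on $\R^5$, with degrees and coefficients bounded independently of $N$ and with $\mathrm DZ_N(0)=-I$, whose solutions all satisfy
\begin{equation}\label{eq:decay}
|x(t)|\le2e^{-(ct-\pi N)_+}|x(0)|\qquad(t\ge0),
\end{equation}
and for which the following holds when $N$ is large. If $V$ is continuous on $2\X$ and strictly decreases along nonzero solutions in $2\X$, then some set $\{V>\lambda\}$ meets some sector in at least $e^{cN}$ connected components. In particular, if $V$ is rational, its degree is at least $e^{c'N}$.
\end{theorem}

\begin{proof}
\emph{Step 1: a polynomial horseshoe.} Identify $(u,s)$ with the point $(u+5,0,s+5)$ of a half-plane in $\R^3$. Suspend the isotopy from $\id$ to $g$ around the third axis. On the solid torus swept out by $[-3,3]^2$ this gives a vector field
\[
G(z)=2\pi(-z_2,z_1,0)+a(z)(z_1,z_2,0)+b(z)(0,0,1)
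\]
whose time-one map on the half-plane is $g$. The torus lies in $\{z_3>0\}$. So we may approximate $a$ uniformly on it by an even polynomial and $b$ by an odd one. From now on, $G$ is the resulting odd polynomial field and $\Phi^t$ is its flow. Its angular speed is still $2\pi$. By Gr\"onwall's inequality, we can arrange that $\tilde g=\Phi^1$ and $\tilde g^{-1}$ are within $0.01$ of $g$ and $g^{-1}$ on $W$.

We use the stretching property of topological horseshoes \cite{KY}. Put $R_i=\beta_i([-0.1,1.1])\times[0,1]$. Every path in $[0,1]^2$ from left to right has, for each $i$, a subpath in $R_i$ whose image under $\tilde g$ is again such a path. Indeed, the image of a crossing of $R_i$ stays in $0<s<1$ and runs from $u<0$ to $u>1$. The same holds for $\tilde g^{-1}$, vertical paths, and the transposed rectangles.

Iterating $k$ times gives $2^k$ disjoint segments $I_\alpha\subset[0,1]\times\{\frac12\}$ whose images under $\tilde g^k$ cross the square horizontally. It also gives $2^k$ disjoint segments $J_\gamma\subset\{\frac12\}\times[0,1]$ whose images under $\tilde g^{-k}$ cross it vertically. A horizontal and a vertical crossing must intersect. Hence, if $N\ge2k$, then for all $\alpha,\gamma,i$:
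\begin{quote}
$(*)$ some $\tilde g$-orbit goes from $I_\alpha$ to $J_\gamma$ in $N$ steps, stays in $[0,1]^2$, and lies in $R_i$ at the times $k,\dots,N-k-1$.
\end{quote}

The two sets $\bigcup_{0\le t\le1}\Phi^t(R_i)$ meet only at angle zero. So there is a continuous function on their union whose integral over one turn is $2$ from every point of $R_1$ and $-2$ from every point of $R_0$. By the Stone--Weierstrass theorem, there is then an even polynomial $\tilde\Psi$ such that $\Psi(z)=\tilde\Psi(z/\sqrt{1+|z|^2})$ satisfies
\[
\int_0^1\Psi(\Phi^tz)\,dt\ \ge1\ \text{ on }R_1,\qquad\int_0^1\Psi(\Phi^tz)\,dt\ \le-1\ \text{ on }R_0 .
\]
Put $B=\sup_{\R^3}|\Psi|<\infty$ and $k=\lfloor N/(4+4B)\rfloor$.

\emph{Step 2: the vector field.} Write $x=(x_1,x_2,y)$ with $y\in\R^3$, and put $\mu=(x_1^2+x_2^2)^{1/2}$ and $\varepsilon=1/N$. Choose $l$ with $\deg G\le2l-1$, and define
\begin{align*}
p(x)&=\big(-\varepsilon x_2\mu^{2l},\ \varepsilon x_1\mu^{2l},\ 2x_1x_2\,\mu^{2l-1}G(y/\mu)\big),\\
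Y(x)&=|x|^2p(x)-(x\cdot p(x))\,x,\qquad\psi(x)=2x_1x_2\,\mu^{2l-2}\tilde\Psi(y).
\end{align*}
These are polynomials because $G$ is odd. The field $Y$ is odd and tangent to spheres, and $\psi$ is even. Multiply their monomials by powers of $|x|^2$, so that $\psi$ becomes homogeneous of a fixed even degree $n$ and $Y$ of degree $n+1$. This does not change them on the unit sphere. For a small constant $\eta\le1/(2B)$, to be fixed in Step 4, set
\[
Z_N(x)=Y(x)-\Big[(1-|x|^n)^2+\varepsilon^2\big(\eta^2|x|^n-\eta\psi(x)\big)\Big]x .
\]

Write $x=e^\ell\omega$ with $|\omega|=1$, and use the time $d\tau=|x|^ndt$. Then $d\omega/d\tau=Y(\omega)$. Points of the sphere with $\mu=0$ are at rest, and $\psi=0$ there. At the other points use the polar angle $\theta$ of $(x_1,x_2)$ and $z=y/\mu$. With $\mu$ evaluated at $\omega$ and $\sigma=N\sin^2\theta$, we find
\[
\frac{d\theta}{d\tau}=\varepsilon\mu^{2l},\qquad\frac{dz}{d\tau}=\frac{d\sigma}{d\tau}\,G(z),\qquad\psi(\omega)=\frac{d\sigma}{d\tau}\,\Psi(z).
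\]
Thus $z(\tau)=\Phi^{\sigma(\tau)-\sigma(0)}z(0)$, and
\[
H(\tau):=\varepsilon\int_0^\tau\psi(\omega)\,d\tau'=\varepsilon\int_{\sigma(0)}^{\sigma(\tau)}\Psi\big(\Phi^{\sigma-\sigma(0)}z(0)\big)\,d\sigma .
\]
As $0\le\sigma\le N$, we have $|H|\le B$ on every orbit. The corrected radial variable $\tilde\ell=\ell-\varepsilon\eta H$ satisfies
\begin{equation}\label{eq:radial}
\frac{d\tilde\ell}{d\tau}=-4\sinh^2(n\ell/2)-\varepsilon^2\eta^2,\qquad|\ell-\tilde\ell|\le\varepsilon\eta B .
\end{equation}

\emph{Step 3: stability.} In the original time,
\[
\frac{d\tilde\ell}{dt}=-(1-e^{n\ell})^2-\varepsilon^2\eta^2e^{n\ell}\le-c\min\{1,\tilde\ell^2+\varepsilon^2\}.
\]
Since $\int_\R(\tilde\ell^2+\varepsilon^2)^{-1}d\tilde\ell=\pi N$, a decrease of $\tilde\ell$ by $\Delta$ takes time at most $(\Delta+\pi N)/c$. Together with $e^{\varepsilon\eta B}<2$, this proves \eqref{eq:decay}.

\emph{Step 4: connections in both directions.} Let $\hat I_\alpha$ be the arc of the unit sphere given by $\theta=0$, $z\in I_\alpha$. Let $\hat J_\gamma$ be given by $\theta=\pi/2$, $z\in J_\gamma$. Each family lies on one great circle.

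As $\theta$ goes from $0$ to $\pi/2$, $\sigma$ goes from $0$ to $N$. By $(*)$ with $i=1$, some orbit goes from $\hat I_\alpha$ to $\hat J_\gamma$ with final value $H\ge(N-2k-2kB)/N\ge1/2$. As $\theta$ goes from $\pi/2$ to $2\pi$, $\sigma$ goes from $N$ to $0$ while staying in $[0,N]$. By $(*)$ with $i=0$, some orbit goes from $\hat J_\gamma$ to $\hat I_\alpha$, again with final value $H\ge1/2$. On these orbits $z$ stays in a fixed compact set, so their durations satisfy $\tau_1\le CN$.

Start such an orbit with $\ell=0$. As long as $\tilde\ell\ge-\varepsilon\eta/2$, equation \eqref{eq:radial} gives $d\tilde\ell/d\tau\ge-C\varepsilon^2\eta^2$, with $C$ independent of $\eta$. The total decrease of $\tilde\ell$ is then at most $C\varepsilon\eta^2$. Fix $\eta$ so small that this is less than $\varepsilon\eta/2$. It follows that $\ell(\tau_1)\ge-\varepsilon\eta/2+\varepsilon\eta/2=0$.

\emph{Step 5: counting components.} Put $V^*(\omega)=\max_{0\le r\le1}V(r\omega)$. Let $\omega_0$ and $\omega_1$ be the initial and final directions of an orbit from Step 4. For $0<r\le1$, solve the scalar equation \eqref{eq:radial} backward from $\ell(\tau_1)=\log r$. This solution lies below that of Step 4, and $\tilde\ell$ increases in backward time. So it exists on $[0,\tau_1]$ and has $\ell(0)\le0$. Thus $r\omega_1$ is reached, inside $2\X$, from some $r'\omega_0$ with $0<r'\le1$. Hence $V(r\omega_1)<V^*(\omega_0)$. Also $V(0)<V(\omega_0)$, by continuity and \eqref{eq:decay}. Therefore $V^*(\omega_1)<V^*(\omega_0)$.

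Lemma \ref{lem:helly}, applied to $V^*$, gives a level $\lambda$ and $2^k$ disjoint arcs on each of which $V^*-\lambda$ takes both signs. These arcs lie on the rim of one sector. A direction with $V^*<\lambda$ gives a full radius that misses $\{V>\lambda\}$ and separates the sector. Using every second arc, we see that $\{V>\lambda\}$ meets the sector in at least $2^{k-1}$ components. If $V$ is rational of degree $D$, the number of components is at most $CD^2$ by Milnor's bound \cite{milnor}.
\end{proof}

\section{Conclusion}

Systems with uniform smoothness bounds and the same nonzero Koopman spectrum can require Lyapunov functions whose size is exponential in the settling time. The obstruction lies in the level sets of every solution of the Lyapunov inequality, so it survives a change of kernel centers, mesh, or shallow architecture. For rational certificates, exponential growth along a convergent sequence is possible only if the limit has positive topological entropy. This excludes it for uniformly bi-Lipschitz maps of the plane.

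These are worst-case statements, and Theorem \ref{th:data} shows that the maps $f_N$ are exponentially close to unstable ones. We have not determined the best constant in front of the entropy, nor the least dimension and degree of a polynomial example. It also remains open whether analytic planar systems admit rational Lyapunov functions of degree polynomial in the settling time.

\end{document}
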